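# Learning n-ary Node Selection Queries without State Merging

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof that deterministic $n$-ary node selecting tree transducers can be learned from completely annotated examples in polynomial time and data, a result of Lemay, Niehren, and Gilleron. The learner guesses an automaton in one greedy pass and then overrides its answers on the sample trees. It neither merges states nor tests its guess. A quadratic number of examples suffices. We also correct the original data bound: if selected tuples are counted as data, then it must depend on the size of the example trees, whatever the learner.

## 1 Introduction

An $n$-ary query selects $n$-tuples of nodes in trees. The queries definable in monadic second-order logic are those for which a tree automaton can check whether a marked tuple is selected [11]. Lemay, Niehren, and Gilleron [8] call such automata *$n$-ary node selecting tree transducers* ($n$-NSTTs). Their main result, Theorem 2 of [8], extends work on monadic queries [3]. It says that deterministic $n$-NSTTs with polynomially many answers per tree are identifiable from polynomial time and data, when every example is a tree together with all its answers.

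The difficulty is that such an example implicitly rejects all other tuples, and there may be exponentially many of them when $n$ is unbounded. The proof in [8] adapts the state merging algorithm RPNI. It characterizes $n$-NSTTs by the types of their states, puts answers in bijection with the runs of a projected automaton, and counts these runs after each merge. It then simulates RPNI on an expanded sample and appeals to the convergence theorem for RPNI on trees [10].

In this article, we replace all these steps, including the imported convergence theorem, by two direct constructions.

**Consistency.** The set of *all* annotations of the sample trees has a small deterministic automaton, which ignores the annotations. One product construction therefore makes any guess agree with the sample, and does not change the language of a correct guess.

**Convergence.** The guess now has to be good only on sufficiently informative samples. We obtain it by redirecting each rule of the subtree automaton of the positive examples to a greedily chosen representative.

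The ingredients have classical sources. Choosing pairwise distinguished representatives goes back to Gold [6]; see [9] for a recent use of least representatives. Our characteristic sample follows the kernel construction of Oncina and García [10], and types of trees come from [8]. Correcting a hypothesis on an explicit list of examples is the closure under exception lists of Board and Pitt [2]. Our contribution is to apply this correction to the exponentially long implicit list. This also removes the consistency test and the default hypothesis of learners in Gold's style [1,6].

One point of the original statement needs repair. The argument in [8] gives polynomially many example trees, each with a number of answers polynomial *in its own size*. The definition used there asks for a total number of answers polynomial *in the size of the automaton*. We show that no learner meets this literal requirement, even for $n=1$. We prove the former bound, and in addition bound the sizes of the trees. The bounds on time and on the number of examples hold without any restriction on the number of answers.

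## 2 N-ary Queries and Annotated Examples

We recall the setting of [8]. The finite alphabet $\Sigma$ is fixed, but the arity $n\ge 0$ is not. Let $\Gamma=\Sigma\times\{0,1\}^n$.

A binary tree has the form $f(u_1,\dots,u_k)$, where $f$ is a letter, $k\in\{0,2\}$, and the $u_i$ are binary trees. Its size is its number of nodes. A *context* $c$ is a tree in which one leaf is replaced by a hole $\square$, and $c[u]$ is the result of filling the hole with $u$.

For a tree $w$ over $\Gamma$, let $\pi(w)$ be the tree over $\Sigma$ obtained by erasing the bit vectors. The *type* $\tau(w)$ is the sum of these vectors over the integers. Types of contexts are defined likewise, so that $\tau(c[u])=\tau(c)+\tau(u)$. A tree $w$ of type $1^n=(1,\dots,1)$ is a *tuple tree*. It encodes the tuple of nodes of $\pi(w)$ whose $i$-th component is the node at which bit $i$ is set.

A *deterministic tree automaton* $A$ has finitely many states, some of them final, and rules $f(x_1,\dots,x_k)\to x$ with pairwise distinct left-hand sides. We write $A(w)$ for the state obtained by evaluating $w$ bottom-up; it is undefined if a rule is missing. The language $L(A)$ consists of the trees that reach a final state, and $\mathrm{size}(A)$ is the number of states plus the number of rules.

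**Definition 1.** An *$n$-NSTT* is a tree automaton $A$ over $\Gamma$ that accepts only tuple trees. It represents the query $q_A$ that maps each tree $t$ over $\Sigma$ to the set of tuples encoded by those $w\in L(A)$ with $\pi(w)=t$.

**Definition 2.** A *sample* for an $n$-ary query $q$ is a finite set $S$ of *completely annotated examples* $(t,q(t))$. The trees $t$ are its *carriers*. Its *size* and *cardinality* are the following sums over the carriers:
$$\|S\|=\sum_t\bigl(\mathrm{size}(t)+n\,|q(t)|\bigr),\qquad \mathrm{card}(S)=\sum_t\bigl(|q(t)|+1\bigr).$$

A sample determines two sets of trees over $\Gamma$:

- the set $D$ of all $w$ such that $\pi(w)$ is a carrier;
- the set $P\subseteq D$ of tuple trees that encode the answers listed in the sample.

An $n$-NSTT $A$ is *consistent* with $S$ if $L(A)\cap D=P$, that is, if $S$ is a sample for $q_A$.

For instance, let $n=2$ and let the only example be $a(b,b)$, with its left and right leaf as the only selected pair. Then $P=\{a_{00}(b_{10},b_{01})\}$, while $D$ contains $4^3$ trees. In general $D$ is too large to list, but membership in it is easy to test. The set $P$ contains at most $\|S\|$ trees with at most $\|S\|$ nodes each, and $n\le\|S\|$ unless $P$ is empty. Thus $P$ can be listed in polynomial time.

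## 3 Enforcing Consistency

We first dispose of the implicit negative examples.

Every finite set $X$ of trees is recognized by its deterministic *subtree automaton*. The states are the subtrees of members of $X$, and the members of $X$ are final. Each state $u=f(u_1,\dots,u_k)$ contributes the rule $f(u_1,\dots,u_k)\to u$, in which the $u_i$ are read as states.

**Proposition 1.** *From a sample $S$ and a deterministic $n$-NSTT $B$, one can compute in polynomial time a deterministic $n$-NSTT $H$ with*
$$L(H)=P\cup\bigl(L(B)\setminus D\bigr).$$
*It is consistent with $S$. If $B$ is consistent with $S$, then $L(H)=L(B)$.*

*Proof.* The desired language uses only letters that occur in $P$ or in the rules of $B$. We work over this alphabet $\Gamma_0\subseteq\Gamma$, which has polynomial size.

For $P$, take its subtree automaton. For the trees of $D$ over $\Gamma_0$, take the subtree automaton of the carriers, and replace each rule with letter $a$ by its copies with letters $(a,\mathbf b)\in\Gamma_0$. Complete these two deterministic automata and $B$ by one sink state each. Form their product, and choose its final states according to the displayed formula. The product has a polynomial number $m$ of states and $|\Gamma_0|(1+m^2)$ rules.

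The remaining claims follow from the formula, since $P\subseteq D$ and both $P$ and $L(B)$ consist of tuple trees. ∎

## 4 Learning Model and Algorithm

We now state and prove the learnability result. A *learner* is an algorithm that maps samples to deterministic $n$-NSTTs.

**Definition 3.** A sample $C$ for $q$ is *characteristic* for a learner if the learner returns a representation of $q$ on every sample for $q$ that contains $C$.

To bound the sizes of example trees, we use the *thickness* $\theta(A)$, following the corresponding notion for grammars [12,5]. It is the least $\theta\ge1$ such that every reachable state of $A$ is reached by a tree with at most $\theta$ nodes.

**Theorem 1.** *There is a learner with the following properties, uniformly in $n$.*

1. *On every sample $S$, it returns a deterministic $n$-NSTT consistent with $S$, in time polynomial in $\|S\|$.*
2. *For every deterministic $n$-NSTT $A$ of size $s$, the query $q_A$ has a characteristic sample $\mathrm{char}(A)$ of at most $s^2$ examples.*
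3. *The carriers of $\mathrm{char}(A)$ have at most $M=(s+2)^2(\theta(A)+1)$ nodes. Hence, if $|q_A(t)|\le p(\mathrm{size}(t))$ for all $t$, where $p$ is a nondecreasing polynomial, then*
$$\mathrm{card}(\mathrm{char}(A))\le s^2\bigl(p(M)+1\bigr),\qquad \|\mathrm{char}(A)\|\le s^2\bigl(M+n\,p(M)\bigr).$$

Parts 1 and 2 already give what the argument of [8] establishes, and we prove them here. Part 3 is proved in Section 5.

Order the trees over $\Gamma$ by size, breaking ties lexicographically on their term notation. Every nonempty set of trees then has a least element. Let $U$ be the set of subtrees of members of $P$. Two trees $u,v\in U$ are *in conflict* if

- $\tau(u)\ne\tau(v)$, or
- for some context $c$, one of $c[u],c[v]$ lies in $P$ and the other in $D\setminus P$.

The learner is given in Fig. 1. The value $\rho(u)$ always exists, because no tree is in conflict with itself.

```
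Input: a sample S
Q ← ∅
For u ∈ U in increasing order do
    If u is in conflict with every member of Q then add u to Q
    ρ(u) ← the least member of Q not in conflict with u
B ← the automaton with states U, final states P, and the rule
    f(u1,…,uk) → ρ(u)   for each u = f(u1,…,uk) in U
Output: the automaton H of Proposition 1 for S and B
```

**Fig. 1.** The learner.

*Proof of part 1.* We have $|U|\le\|S\|^2$. A context witnessing a conflict arises by cutting a subtree out of a member of $P$, so at most $\|S\|^2$ contexts need to be tried. Hence $B$ is computed in polynomial time.

Distinct trees of $U$ give distinct left-hand sides, so $B$ is deterministic. Since $\tau(\rho(u))=\tau(u)$, induction on $w$ gives $\tau(B(w))=\tau(w)$ whenever $B(w)$ is defined. Final states have type $1^n$, so $B$ is an $n$-NSTT, and Proposition 1 applies. ∎

*Proof of part 2.* Let $L=L(A)$. Write $u\equiv v$ if $c[u]\in L\Leftrightarrow c[v]\in L$ for all contexts $c$. Replacing a subtree by an equivalent one yields an equivalent tree. Call $u$ *live* if $c[u]\in L$ for some $c$. Subtrees of live trees are live, as are trees equivalent to live trees. For live $u$, let $\bar u$ be the least tree equivalent to $u$. Put
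$$R=\{\bar u\mid u\text{ live}\},\qquad K=R\cup\{\text{live trees } f(r_1,\dots,r_k)\text{ with all } r_i\in R\}.$$
Every live tree reaches a state of $A$, and trees that reach the same state are equivalent. So distinct members of $R$ reach distinct states, and distinct live trees $f(r_1,\dots,r_k)$ use distinct rules at the root. Thus $|R|\le|K|\le s$.

For $r\in R$, let $c_{r,r}$ be a smallest context $c$ with $c[r]\in L$. For distinct $r,r'\in R$, let $c_{r,r'}=c_{r',r}$ be a smallest context $c$ such that exactly one of $c[r],c[r']$ is in $L$. Define $\mathrm{char}(A)$ as the sample for $q_A$ with the carriers
$$\pi\bigl(c_{\bar u,r}[u]\bigr)\qquad(u\in K,\ r\in R).$$
It has at most $s^2$ examples.

Let $S\supseteq\mathrm{char}(A)$ be a sample for $q_A$. Then $P=L\cap D$, all trees of $U$ are live, and all the above trees $c_{\bar u,r}[u]$ lie in $D$. We note three facts.

**(a)** *$K\subseteq U$ and $R\cap L\subseteq P$.* For $u\in K$, the tree $c_{\bar u,\bar u}[u]$ lies in $L\cap D=P$. If $u\in R\cap L$, this context is $\square$ by minimality.

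**(b)** *Equivalent trees $u,v\in U$ are not in conflict.* Some context $c$ puts both into $L$, so both have type $1^n-\tau(c)$. No context witnesses a conflict, since $P$ is contained in $L$ and $D\setminus P$ is disjoint from $L$.

**(c)** *Each $u\in K$ is in conflict with every $r\in R$ other than $\bar u$.* For $c=c_{\bar u,r}=c_{r,\bar u}$, both $c[u]$ and $c[r]$ lie in $D$, and exactly one of them lies in $L$.

It follows that the loop adds exactly the members of $R$ to $Q$. Indeed, $R\subseteq U$ by (a), so we may assume inductively that, when $u$ is reached, $Q$ consists of the members of $R$ smaller than $u$. If $u\in R$, it is added by (c). Otherwise $\bar u$ is already in $Q$, and $u$ is not added by (b). In both cases $\bar u\in Q\subseteq R$ when $\rho(u)$ is chosen, so (b) and (c) give
$$\rho(u)=\bar u\qquad\text{for all }u\in K.$$

We next show by induction on $w=f(w_1,\dots,w_k)$ that $B(w)=\bar w$ if $w$ is live, and that $B(w)$ is undefined otherwise. If some $w_i$ is not live, then $w$ is not live and $B(w)$ is undefined. Otherwise $B(w_i)=\bar w_i$ for all $i$, and the tree $u=f(\bar w_1,\dots,\bar w_k)$ is equivalent to $w$. If $w$ is live, then $u\in K\subseteq U$, so $B(w)=\rho(u)=\bar w$. If $w$ is not live, then $u\notin U$, so no rule applies.

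Thus $B$ accepts $w$ iff $w$ is live and $\bar w\in P$. By (a), this holds iff $w\in L$. So $L(B)=L$. In particular $B$ is consistent with $S$, and $L(H)=L$ by Proposition 1. ∎

## 5 Size of Characteristic Samples

We bound the carriers by pumping, and then show that the thickness cannot be dropped from the bound on the cardinality.

*Proof of part 3.* Each $r\in R$ has at most $\theta=\theta(A)$ nodes, because a smallest tree reaching $A(r)$ is equivalent to $r$. So each tree of $K$ has at most $2\theta+1$ nodes.

Consider $c=c_{r,r'}$, where possibly $r=r'$. It is smallest among the contexts with a property that depends only on the classes of $c[r]$ and $c[r']$. Every subtree hanging off the path from the root to the hole is live, since $c[r]$ or $c[r']$ is in $L$. It could be replaced by its representative in $R$, so by minimality it has at most $\theta$ nodes.

Let $\square=c_0,c_1,\dots,c_d=c$ be the subcontexts rooted on this path. If $c_i[r]\equiv c_j[r]$ and $c_i[r']\equiv c_j[r']$ for some $i<j$, then replacing $c_j$ by $c_i$ in $c$ contradicts minimality. All trees that are not live are equivalent, so $\equiv$ has at most $s+1$ classes. Hence $d<(s+1)^2$.

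Every carrier therefore has at most $d(\theta+1)+2\theta+1\le M$ nodes. Summing over at most $s^2$ examples gives the two remaining bounds. ∎

Definition 4 of [8], read literally, asks for $\mathrm{card}(\mathrm{char}(A))$ to be polynomial in $\mathrm{size}(A)$ alone. Theorem 1 gives this, for a given $p$, on every class of targets of polynomial thickness. It also gives it whenever the number of answers per tree is polynomial in $\mathrm{size}(A)$. In general it is impossible. Exponentially large examples are a known obstacle in learning tree automata [7], and the following argument, in the manner of de la Higuera [4], shows that they affect the cardinality too.

**Proposition 2.** *There are deterministic 1-NSTTs $A_h$ of size $5h+4$, with at most $\mathrm{size}(t)$ answers on each tree $t$, such that the following holds. If a learner has a characteristic sample for the empty query, then for all but finitely many $h$, each of its characteristic samples for $q_{A_h}$ has cardinality greater than $2^h$.*

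*Proof.* Fix $a\in\Sigma$, and let $t_h$ be the complete binary tree of height $h$ with all labels $a$. Let $A_h$ have the states $(i,e)$ for $0\le i\le h$ and $e\in\{0,1\}$, the final state $(h,1)$, and the rules
$$(a,e)\to(0,e),\qquad (a,0)\bigl((i,e),(i,e')\bigr)\to(i+1,e+e')\quad\text{for } i<h,\ e+e'\le1.$$
Its query selects the $2^h$ leaves of $t_h$, and nothing in any other tree.

Let $C_\emptyset$ be characteristic for the empty query, and take any $h$ such that $t_h$ is not among its finitely many carriers. Let $C$ be characteristic for $q_{A_h}$. If $t_h$ were not a carrier of $C$, then $C\cup C_\emptyset$ would be a sample for both queries, and the learner's output on it would represent both. Hence $C$ contains the example for $t_h$, which contributes $2^h+1$ to its cardinality. ∎

## Future Work

The learner is designed for a short proof. Its output need not be minimal, and on samples that are not characteristic it may memorize examples from which state merging would generalize. It remains to compare the two approaches on the information extraction tasks of [8].
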